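# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN RANDOMIZED STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Dippon (2003) proved that stochastic approximation with a randomized two-point gradient estimate is asymptotically normal at rate $n^{-(p-1)/(2p)}$ when the regression function is $p$-smooth at its minimizer. We derive his theorems for the last iterate and for weighted averages from one elementary argument. The kernel differentiates the Taylor polynomial at the minimizer exactly, and a single summation by parts turns a weighted sum of the errors into either estimator. No limit theorem for stochastic approximation is quoted, and two of the original hypotheses are not needed. Two formulas for the limit law of the last iterate are corrected.

*AMS subject classification.* 62L20.

*Key words and phrases.* Stochastic approximation, randomized gradient estimate, weighted averaging, asymptotic normality, summation by parts.

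**1. Introduction.** Let $f:\mathbb R^d\to\mathbb R$ be an unknown regression function whose values can be observed, up to random errors, at points of our choice. Its minimizer $\vartheta$ is to be located by a recursion

$$X_{n+1}=X_n-a_nY_n, \tag{1}$$

in which $Y_n$ estimates $\nabla f(X_n)$.

Kiefer and Wolfowitz [13] and Blum [5] built $Y_n$ from difference quotients along the axes, and Fabian [10] improved the rate for smoother $f$ by taking more observations. Kushner and Clark [14], Polyak and Tsybakov [19] and Spall [22] used randomization to bring the number of observations per step down to two. Dippon [8] unified these randomized methods in the form

$$Y_n=\frac{K(\Delta_n)}{2c_n}\big\{[f(X_n+c_n\Delta_n)-W_{n,1}]-[f(X_n-c_n\Delta_n)-W_{n,2}]\big\}, \tag{2}$$

with simulated vectors $\Delta_n$, a kernel $K:\mathbb R^d\to\mathbb R^d$ and observation errors $W_{n,j}$. His main results, Theorems 2 and 3 of [8], give the limit laws of $X_n$ and of its weighted averages. They are Theorems 1 and 2 below.

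The proof in [8] is the only one we know in this generality. It expands (2) separately for $p<3$ and $p\ge3$, in the second case with three parts that are estimated individually. It then invokes an invariance principle of Berger [3], a lemma of Dippon and Renz [9] for the averages, and a theorem of Walk [23] for the last iterate.

General limit theorems for (1) are found in [7], [11], [12], [15] and [18]. Most of them require convergent conditional covariances and a Lindeberg-type condition, neither of which is assumed here. The usual method goes back to Sacks [21]. It solves a linearized recursion by means of the products $\prod_j(I_d-a_jHf(\vartheta))$, or their exponential counterparts, and then compares the two recursions. The last iterate and the average receive separate limit arguments.

Two observations shorten the proof. First, we subtract from $f$ its Taylor polynomial at $\vartheta$. In expectation, (2) returns the gradient of this polynomial exactly at *every* point, and for the remainder a Lipschitz bound is enough. This works for all $p\geq 2$ at once. Second, we prove only one limit theorem, for weighted sums of $Hf(\vartheta)(X_i-\vartheta)-Y_i$. Summation by parts splits such a sum into a boundary term and a weighted sum of iterates. One choice of weights leaves only the boundary term and gives Theorem 1. Another leaves only the sum and gives Theorem 2. No auxiliary recursion has to be solved.

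The individual tools are classical. Cancellation of Taylor terms by a kernel is the idea of [19]; see also Lemma 2.3 of [1], where the expansion is made at the current iterate. Our mean square estimate is of Chung's type [6], localized as in [16] and [12]. Summation by parts was applied to averages by Pelletier [17] and by Bach and Moulines [2]. Ruppert [20] represented the last iterate as a weighted sum of errors, and [23] and [9] start from an invariance principle for the errors. Our contribution is the economy obtained by combining these tools as described.

Section 3 states the results, and Section 4 illustrates how the statements differ from those in [8]. The complete proof is in Section 5.

**2. Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $I_d$ for the identity and $x\otimes y$ for the matrix $xy^{\mathsf T}$. For a multiindex $m\in\mathbb N_0^d$, the symbols $|m|$, $m!$, $x^m$ and $D^m$ have their usual meanings. If $\Gamma$ is a symmetric matrix and $t>0$, then $t^\Gamma:=\exp(\Gamma\ln t)$. For $t\le1$ we have $\|t^\Gamma\|=t^\kappa$, where $\kappa$ is the least eigenvalue of $\Gamma$. Finally,

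$$\mathcal G_n:=\sigma(X_1,\dots,X_n,\Delta_1,\dots,\Delta_{n-1}),\qquad V_n:=\tfrac12K(\Delta_n)(W_{n,1}-W_{n,2}).$$

**3. Asymptotic normality.** Fix a real number $p\ge2$ and put $k:=\lfloor p\rfloor$. The hypotheses are as follows.

(A) The function $f$ is measurable, $\nabla f$ exists near $\vartheta$, and $\nabla f(\vartheta)=0$. The derivatives occurring in (3) exist, and as $x\to\vartheta$,

$$\nabla f(x)=\sum_{|m|\le k-1}\frac1{m!}D^m\nabla f(\vartheta)(x-\vartheta)^m+o(\|x-\vartheta\|^{p-1}). \tag{3}$$

(B) Each $\Delta_n$ is independent of $\mathcal G_n$ and has the law of a fixed bounded random vector $\Delta$.

(C) The kernel is measurable, $E\|K(\Delta)\|^2<\infty$ and $E(K(\Delta)\otimes\Delta)=I_d$. Moreover, $E(\Delta^mK(\Delta))=0$ whenever $|m|$ is odd and $3\le|m|\le k$.

(D) Almost surely, $E(V_n\mid\mathcal G_n)=0$ and $\sup_nE(\|V_n\|^2\mid\mathcal G_n)<\infty$. The polygonal processes $B_n$ with vertices $B_n(j/n)=n^{-1/2}\sum_{i\le j}V_i$ converge in distribution in $C([0,1],\mathbb R^d)$ to a Brownian motion $B$. The covariance matrix of $B(1)$ is denoted by $S$.

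Let $A:=Hf(\vartheta)$ be the Hessian. Condition (A) forces $A$ to be symmetric (see Step 1 of the proof), and $\lambda_0$ denotes its least eigenvalue. Throughout, $a,c>0$ and

$$\gamma:=\frac1{2p},\qquad \beta:=\frac12-\gamma=(p-1)\gamma,\qquad c_n:=cn^{-\gamma}.$$

THEOREM 1. *Let* (A)–(D) *hold, let* $a_n=a/n$ *with* $a\lambda_0>\beta$, *and suppose that* $X_n\to\vartheta$ *a.s. Then* $n^\beta(X_n-\vartheta)\xrightarrow{\mathcal D}N(0,\Sigma)$, *where*

$$\Sigma=\frac{a^2}{c^2}\int_0^1t^{aA-\beta I_d}\,S\,t^{aA-\beta I_d}\,\frac{dt}t. \tag{4}$$

*If $A$ and $S$ commute, this equals* $\frac12(aA-\beta I_d)^{-1}(a^2/c^2)S$.

THEOREM 2. *Let* (A)–(D) *hold with* $p>2$ *and* $\lambda_0>0$. *Let either* $a_n=an^{-\alpha}$ *with* $\max\{\frac12+\gamma,4\gamma\}<\alpha<1$, *or* $a_n=(a\ln n)/n$. *Suppose that* $X_n\to\vartheta$ *a.s. Then for every* $\delta>-(\frac12+\gamma)$ *the averages* $\widetilde X_{n,\delta}:=(1+\delta)n^{-1-\delta}\sum_{i=1}^ni^\delta X_i$ *satisfy*

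$$n^\beta(\widetilde X_{n,\delta}-\vartheta)\xrightarrow{\mathcal D}N(0,\widetilde\Sigma),\qquad \widetilde\Sigma=\frac{(1+\delta)^2}{c^2(1+2\gamma+2\delta)}A^{-1}SA^{-1}.$$

The same proof covers kernels that lack the last moment condition. For odd $k\ge3$, let (C′) be Condition (C) with the range $3\le|m|\le k$ reduced to $3\le|m|\le k-2$, and put

$$T:=-c^{k-1}\sum_{|m|=k}\frac1{m!}D^mf(\vartheta)E(\Delta^mK(\Delta)).$$

COROLLARY 3. *Let $k\geq 3$ be odd, replace* (C) *by* (C′), *and define* $\gamma,\beta,c_n$ *with $k$ in place of $p$. Then Theorem* 1 *holds with the limit law* $N\big((aA-\beta I_d)^{-1}aT,\ \Sigma\big)$.

COROLLARY 4. *With the same changes, Theorem* 2 *holds with the limit law* $N\big(\frac{2(1+\delta)}{1+2\gamma+2\delta}A^{-1}T,\ \widetilde\Sigma\big)$.

REMARK 5. (a) Conditions $(\widetilde{\mathrm A})$–$(\widetilde{\mathrm D})$ of [8] imply (A)–(D). In particular, $E\|K(\Delta)\|^2$ is finite there because $S=\sigma^2E(K(\Delta)\otimes K(\Delta))$ with $\sigma>0$. We have dropped the Lipschitz condition on the Hessian and the additional Condition $(\widetilde{\mathrm E})$. Almost sure convergence is a hypothesis of the theorems in [8] as well.

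(b) Theorem 2 and Corollary 4 of [8] give the covariance as $\frac12(aA-\beta I_d)^{-1}(a^2/c^2)S$ without assuming $AS=SA$. That matrix is symmetric only if $AS=SA$. Hence (4) agrees with the printed formula whenever the latter is a covariance matrix. In general, differentiating $t^\Gamma St^\Gamma$ with $\Gamma=aA-\beta I_d$ shows that (4) is the solution of the familiar equation $\Gamma\Sigma+\Sigma\Gamma=(a^2/c^2)S$.

(c) Our corollaries are Corollaries 4 and 5 of [8], with a missing inverse restored in the mean of the first. Since $\gamma\le1/6$ in their setting, the condition on $\alpha$ reads $\frac12+\gamma<\alpha<1$ both here and there.

**4. Examples.** Neither example is used in the proofs.

4.1. *Noncommuting $A$ and $S$.* Take $d=p=2$, $a=c=1$, $a_n=1/n$, $X_1=0$ and

$$f(x)=\tfrac12\langle x,Ax\rangle,\qquad A=\begin{pmatrix}9/4&1\\1&9/4\end{pmatrix}.$$

Let $\Delta$ equal the unit vectors $e_1,e_2$ with probabilities $\frac13,\frac23$, and set $K(e_1)=3e_1$, $K(e_2)=\frac32e_2$. Let the variables $(W_{n,1}-W_{n,2})/2$ be independent $N(0,16)$, independent of the directions. Then $S=\operatorname{diag}(48,24)$. All hypotheses of Theorem 2 in [8] hold, with consistency supplied by Proposition 1 there. Formula (4) and the printed formula give, respectively,

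$$\begin{pmatrix}15&-6\\-6&9\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}16&-4\\-8&8\end{pmatrix}.$$

4.2. *A Hessian that is not Lipschitz.* For $d=1$, the function $f(x)=x^2+|x|^{11/2}\sin(1/x)$, $f(0)=0$, satisfies (A) with $p=3$ and $\vartheta=0$. Its third derivative is unbounded near $0$, so the results of [8] do not apply to it with $p=3$.

**5. Proofs.** We treat the four statements together. For the theorems, put $T:=0$. For the corollaries we may assume $p=k$, because (A) remains true when $p$ is lowered to $k$. We may also assume $\vartheta=0$. For the averages this is justified by $1+\delta>\beta$, which gives

$$(1+\delta)n^{-1-\delta}\sum_{i=1}^ni^\delta=1+O(n^{-1}+n^{-1-\delta})=1+o(n^{-\beta}).$$

Put $v_n:=a_nn^{2\gamma}=(na_n)n^{-2\beta}$. For every admitted choice of step lengths, $na_n$ is nondecreasing and

$$\lim_n na_n>\beta/\lambda_0,\qquad v_n=o(n^{-\beta}),\qquad v_n=O(n^{-2\gamma}). \tag{5}$$

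Indeed, for $a_n=an^{-\alpha}$ the last two relations say $\alpha>\frac12+\gamma$ and $\alpha\ge4\gamma$. These also hold for $\alpha=1$, since $\gamma\le\frac14$. In the logarithmic case $\gamma<\frac14$, which leaves room for the factor $\ln n$.

The letter $C$ denotes constants that may change from line to line. They may depend on the index $N$ introduced in Step 2, but not on $n$.

*Step 1. The mean of the gradient estimate.* Let $\Pi$ be the polynomial vector field in (3). We first check that it is a gradient. Let $\mathcal R$ be the boundary of a two-dimensional rectangle with sides parallel to the axes. For small $t>0$, the field $\nabla f$ is bounded on $t\mathcal R$ and has circulation zero around it. By (3), the circulation of $\Pi$ around $t\mathcal R$ is therefore $o(t^p)$. Being a polynomial in $t$ of degree at most $k\le p$, it vanishes identically.

Thus $\Pi=\nabla Q$ for a polynomial $Q$ of degree at most $k$, whose derivatives of orders $1,\dots,k$ at $0$ are those of $f$. In particular, $A$ is symmetric and $\nabla Q(x)=Ax+O(\|x\|^2)$.

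For $x$ near $0$ and large $n$, define

$$g_n(x):=\frac1{2c_n}E\big(K(\Delta)\{f(x+c_n\Delta)-f(x-c_n\Delta)\}\big),$$

and split $f$ as $Q+(f-Q)$. The Taylor expansion of $Q$ at $x$ is exact, so by (C) or (C′) the contribution of $Q$ is

$$\sum_{|m|\le k,\ |m|\text{ odd}}\frac{c_n^{|m|-1}}{m!}D^mQ(x)\,E(\Delta^mK(\Delta))=\nabla Q(x)-n^{-\beta}T.$$

Under (C′) we have used that $D^mQ$ is constant for $|m|=k$.

Let $L(t)$ be the Lipschitz constant of $f-Q$ on $\{\|x\|\le t\}$. By (3) and the mean value theorem, applied one coordinate at a time, $L(t)=o(t^{p-1})$. If $\|\Delta\|\le b$, the contribution of $f-Q$ has norm at most

$$CL(\|x\|+bc_n)\le CL(2\|x\|)+CL(2bc_n).$$

Since $c_n^{p-1}=c^{p-1}n^{-\beta}$, there is an $\eta>0$ such that, uniformly for $\|x\|\le\eta$,

$$g_n(x)=Ax-n^{-\beta}T+r_n(x),\qquad\|r_n(x)\|\le\rho(\|x\|)+o(n^{-\beta}), \tag{6}$$

where $\rho(t):=Ct^2+CL(2t)=O(t^2)+o(t^{p-1})$ as $t\to0$.

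*Step 2. A mean square bound.* By (5), choose $0<\lambda'<\lambda<\lambda_0$ with $\lambda'na_n\ge\beta$ for large $n$. As $\rho(t)=o(t)$, we can decrease $\eta$ so that $\rho(t)\le\frac12(\lambda_0-\lambda)t$ on $[0,\eta]$ and $f$ is Lipschitz on $\{\|x\|\le2\eta\}$. For $\|x\|\le\eta$ and large $n$, (6) then gives

$$\langle x,g_n(x)\rangle\ge\tfrac12(\lambda_0+\lambda)\|x\|^2-Cn^{-\beta}\|x\|\ge\lambda\|x\|^2-Cv_n.$$

For all other $(n,x)$, set $g_n(x):=0$ and define $r_n(x)$ by the equality in (6).

Let $N\geq 3$ be so large that the preceding statements and $2\lambda a_n\le1$ hold for $n\ge N$. Put

$$\Omega_{N,n}:=\big\{\|X_i\|\le\eta\text{ and }E(\|V_i\|^2\mid\mathcal G_i)\le N\text{ for }N\le i\le n\big\}\in\mathcal G_n.$$

Let $\Omega_N:=\bigcap_{n\geq N}\Omega_{N,n}$, and write $E_N(\cdot):=E(\,\cdot\,\mathbb 1_{\Omega_N})$. Almost sure convergence and (D) give $P(\Omega_N)\to1$ as $N\to\infty$.

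Define the randomization error $\xi_n$ by

$$Y_n=g_n(X_n)+\xi_n-V_n/c_n. \tag{7}$$

On $\Omega_{N,n}$, the Lipschitz property of $f$ gives $\|g_n(X_n)+\xi_n\|\le C\|K(\Delta_n)\|$. By (B)–(D), we therefore have on this event

$$E(\xi_n\mid\mathcal G_n)=0,\qquad E(\|\xi_n\|^2\mid\mathcal G_n)\le C,\qquad E(\|Y_n\|^2\mid\mathcal G_n)\le Cn^{2\gamma}.$$

Let $u_n:=E(\|X_n\|^2\mathbb 1_{\Omega_{N,n}})\le\eta^2$. Expanding $\|X_n-a_nY_n\|^2$ and using $\Omega_{N,n+1}\subset\Omega_{N,n}$, we obtain, for some constant $C_1$,

$$u_{n+1}\le(1-2\lambda a_n)u_n+C_1a_nv_n.$$

On the other hand, since $na_n$ is nondecreasing,

$$v_{n+1}\ge(1+1/n)^{-2\beta}v_n\ge(1-2\beta/n)v_n\ge(1-2\lambda'a_n)v_n.$$

Choose $C_2\ge u_N/v_N$ with $2(\lambda-\lambda')C_2\ge C_1$. Induction gives $u_n\le C_2v_n$ for all $n\ge N$. Hence

$$E_N\|X_n\|^2\le Cv_n,\qquad\text{that is,}\qquad E_N\|n^\beta X_n\|^2\le Cna_n. \tag{8}$$

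Call a random sequence $(R_n)$ *negligible* if $E_N\|R_n\|\to0$ for every large $N$. Such a sequence tends to $0$ in probability.

The sequence $n^\beta r_n(X_n)$ is negligible. For $p\ge3$ we have $\rho(t)\le Ct^2$ on $[0,\eta]$, so this follows from (5), (6) and (8). For $p<3$ and any $\varepsilon>0$, we have $\rho(t)\le C_\varepsilon t^2+\varepsilon t^{p-1}$ on $[0,\eta]$. Jensen's inequality, (8) and (5) then give

$$E_N\rho(\|X_n\|)\le CC_\varepsilon v_n+C\varepsilon v_n^{(p-1)/2}\le o(n^{-\beta})+C\varepsilon n^{-\beta},$$

with $C$ independent of $\varepsilon$, and the claim follows again.

*Step 3. A weighted sum of the errors.* Let $\Gamma$ be any symmetric matrix with least eigenvalue $\kappa>0$, and put $w_{ni}:=n^{-1}(i/n)^{\Gamma-I_d}$. We show that

$$Z_n:=\sum_{i=1}^nw_{ni}\,i^\beta(AX_i-Y_i)\ \xrightarrow{\mathcal D}\ N\Big(\Gamma^{-1}T,\ \frac1{c^2}\int_0^1t^\Gamma St^\Gamma\,\frac{dt}t\Big). \tag{9}$$

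By (6) and (7),

$$i^\beta(AX_i-Y_i)=T-i^\beta r_i(X_i)-i^\beta\xi_i+c^{-1}\sqrt i\,V_i,$$

and we take the four terms in turn. Since $\|w_{ni}\|=n^{-\kappa}i^{\kappa-1}$, any fixed number of initial summands may be discarded. We shall use the elementary fact that

$$n^{-s}\sum_{i=1}^ni^{s-1}\varepsilon_i\to0\qquad\text{if }s>0\text{ and }\varepsilon_i\to0. \tag{10}$$

All Riemann sums below converge, because their integrands are piecewise continuous on $(0,1]$ and bounded by $C(1+t^{s-1})$ for some $s>0$.

The first term contributes a Riemann sum with limit $\int_0^1t^{\Gamma-I_d}\,dt\;T=\Gamma^{-1}T$.

By (10) with $s=\kappa$, the sum $\sum_iw_{ni}R_i$ tends to $0$ in probability for every negligible sequence $(R_i)$. By Step 2, this disposes of the second term.

For the remaining terms, let $\zeta_i$ stand for $\xi_i$ or $V_i$. Both are $\mathcal G_{i+1}$-measurable for $i\ge N$: the first is a function of $(X_i,\Delta_i)$, and the second is then determined by (1) and (7). Thus the $\zeta_i\mathbb 1_{\Omega_{N,i}}$ are martingale differences with bounded second moments. For deterministic matrices $G_i$, orthogonality gives

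$$E_N\Big\|\sum_{i=N}^nG_i\zeta_i\Big\|^2\le E\Big\|\sum_{i=N}^nG_i\zeta_i\mathbb 1_{\Omega_{N,i}}\Big\|^2\le C\sum_{i=N}^n\|G_i\|^2. \tag{11}$$

For the third term take $G_i=i^\beta w_{ni}$. The bound becomes $Cn^{-2\kappa}\sum_ii^{2\kappa-1}i^{-2\gamma}$, which tends to $0$ by (10).

The fourth term contributes $c^{-1}J_n(\varphi)$, where

$$J_n(\varphi):=n^{-1/2}\sum_{i=1}^n\varphi(i/n)V_i,\qquad\varphi(t):=t^{\Gamma-I_d/2}.$$

Approximate $\varphi$ by the step functions $\varphi_l(t):=\varphi(\lceil lt\rceil/l)$. They are bounded in norm by $\max\{1,t^{\kappa-1/2}\}$, so $\varphi_l\to\varphi$ in $L^2(0,1)$. With $t_{nj}:=\lfloor nj/l\rfloor/n\to j/l$, Condition (D) yields, for fixed $l$,

$$J_n(\varphi_l)=\sum_{j=1}^l\varphi(j/l)\big(B_n(t_{nj})-B_n(t_{n,j-1})\big)\xrightarrow{\mathcal D}N\Big(0,\int_0^1\varphi_lS\varphi_l\,dt\Big).$$

As $l\to\infty$, these laws tend to $N(0,\int_0^1\varphi S\varphi\,dt)$. Furthermore, (11) and Chebyshev's inequality give, for each $\varepsilon>0$,

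$$\limsup_nP\big(\|J_n(\varphi)-J_n(\varphi_l)\|>\varepsilon\big)\le P(\Omega_N^c)+\frac C{\varepsilon^2}\int_0^1\|\varphi-\varphi_l\|^2\,dt,$$

where $C$ does not depend on $l$. Letting first $l\to\infty$ and then $N\to\infty$ shows that the left side tends to $0$ as $l\to\infty$. These three limit relations are the hypotheses of the standard approximation lemma for weak convergence ([4], Theorem 3.2). Its conclusion is $J_n(\varphi)\xrightarrow{\mathcal D}N(0,\int_0^1\varphi S\varphi\,dt)$. This proves (9).

*Step 4. Summation by parts.* Define

$$M_i:=a_i^{-1}\,i^{\Gamma+(\beta-1)I_d}\quad(i\ge2),\qquad F_i:=a_i^{-1}(I_d-M_i^{-1}M_{i-1})\quad(i\ge3).$$

Then $i^\beta w_{ni}=n^{-\Gamma}a_iM_i$ and $M_i-M_{i-1}=a_iM_iF_i$. By (1),

$$-\sum_{i=3}^na_iM_iY_i=\sum_{i=3}^nM_i(X_{i+1}-X_i)=M_nX_{n+1}-M_2X_3-\sum_{i=3}^na_iM_iF_iX_i.$$

Multiply by $n^{-\Gamma}$, which tends to $0$, and insert the result into the definition of $Z_n$. This gives

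$$Z_n=\frac{n^\beta X_{n+1}}{na_n}+\sum_{i=3}^nw_{ni}(A-F_i)\,i^\beta X_i+o(1)\qquad\text{a.s.} \tag{12}$$

It remains to choose $\Gamma$.

PROOF OF THEOREM 2 AND COROLLARY 4. Take $\Gamma=\kappa I_d$ with $\kappa=\frac12+\gamma+\delta>0$. Then $M_i=(i^\delta/a_i)I_d$, so $M_i^{-1}M_{i-1}=I_d+O(1/i)$ and $F_i=O(1/(ia_i))$. By (8), both

$$E_N\|F_n\,n^\beta X_n\|\qquad\text{and}\qquad E_N\|n^\beta X_{n+1}\|/(na_n)$$

are $O((na_n)^{-1/2})$. Since $na_n\to\infty$, the corresponding sequences are negligible. As $i^\beta w_{ni}=n^{\beta-1-\delta}i^\delta I_d$, identity (12) becomes

$$Z_n=\frac1{1+\delta}A\,n^\beta\widetilde X_{n,\delta}+o_P(1).$$

By (9), $Z_n\xrightarrow{\mathcal D}N\big(T/\kappa,\ S/(2\kappa c^2)\big)$. Multiplication by $(1+\delta)A^{-1}$ gives both assertions. $\square$

PROOF OF THEOREM 1 AND COROLLARY 3. Take $\Gamma=aA-\beta I_d$, which is positive definite by hypothesis. Then $M_i=i^{aA}/a$ and

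$$F_i=\frac ia\big(I_d-(1-1/i)^{aA}\big)\to A.$$

Since $ia_i=a$, (8) shows that $(A-F_i)i^\beta X_i$ is negligible. Identity (12) becomes

$$n^\beta X_{n+1}=aZ_n+o_P(1),$$

and (9) gives both assertions. If $A$ and $S$ commute, the integral in (4) is $\int_0^1t^{2\Gamma-I_d}\,dt\;S=\frac12\Gamma^{-1}S$. $\square$

## REFERENCES

[1] AKHAVAN, A., PONTIL, M. and TSYBAKOV, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In *Advances in Neural Information Processing Systems* **33**.

[2] BACH, F. and MOULINES, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems* **24**.

[3] BERGER, E. (1986). Asymptotic behaviour of a class of stochastic approximation procedures. *Probab. Theory Related Fields* **71** 517–552.

[4] BILLINGSLEY, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

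[5] BLUM, J. R. (1954). Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** 737–744.

[6] CHUNG, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

[7] DEREICH, S. (2019). General multilevel adaptations for stochastic approximation algorithms. arXiv:1912.08130.

[8] DIPPON, J. (2003). Accelerated randomized stochastic optimization. *Ann. Statist.* **31** 1260–1281.

[9] DIPPON, J. and RENZ, J. (1997). Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.* **35** 1811–1827.

[10] FABIAN, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* **38** 191–200.

[11] FABIAN, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[12] FORT, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* **19** 60–80.

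[13] KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

[14] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

[15] MOKKADEM, A. and PELLETIER, M. (2007). A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm. *Ann. Statist.* **35** 1749–1772.

[16] PELLETIER, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* **8** 10–44.

[17] PELLETIER, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM J. Control Optim.* **39** 49–72.

[18] POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

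[19] POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

[20] RUPPERT, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

[21] SACKS, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* **29** 373–405.

[22] SPALL, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* **37** 332–341.

[23] WALK, H. (1988). Limit behaviour of stochastic approximation processes. *Statist. Decisions* **6** 109–128.
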